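# A Factor-Six Limit for Max-Weight Scheduling in Wireless Local Area Networks with Multiple APs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several access points (APs) share spectrum, the set of nodes scheduled together determines how long a frame lasts. Rajagopalan, Ni and Tripathi proposed controlling Age of Information (AoI) in such networks with a Max-Weight policy that minimizes quadratic Lyapunov drift per unit time. Their guarantee depends on the frame lengths, and we ask how far it can be improved. We first construct equal-weight SINR networks on which the policy, from any initial state, ends up scheduling all nodes at once forever. Its AoI tends to six times the optimum as the networks grow. We then prove that in every frame-based network with reliable channels, its continuous-time AoI is at most $\min\{4J^*+\Delta_{\max}/2,\ 7.5J^*\}$, where $J^*$ is the optimum and $\Delta_{\max}$ is the longest frame. The worst-case ratio is therefore exactly 6 among networks with $\Delta_{\max}\le 4J^*$, and lies between 6 and 7.5 without this restriction. Finally, doubling one coefficient in the policy gives a ratio of at most $16/3$ for arbitrary frame lengths.

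## I. Introduction

A controller in a dense wireless local area network (WLAN) can let many nodes transmit slowly together, or let a few transmit quickly in turn. This choice affects the freshness of every node, since all ages grow while a frame is in progress.

Rajagopalan, Ni and Tripathi [1] modeled this tradeoff using frames with action-dependent lengths. Their main online policy is a Max-Weight rule that divides the drift of a quadratic Lyapunov function by the frame length. It needs no offline optimization and is nearly optimal in their simulations. Their Theorem 4 bounds its ratio to a throughput-based lower bound $L_B$ by

$$\Big(2+\frac{\Psi_{LB}}{L_B}\Big)\Big(\sqrt{2\bar\Delta_{SR}}+\frac{\Psi_{MW}}{L_B}\Big).$$

Here $\bar\Delta_{SR}$ is the mean frame length of the best stationary randomized policy, in slots. The $\Psi$ terms involve second moments of frame lengths. This expression is not bounded uniformly over networks. It also exceeds their guarantee for randomized scheduling, a gap that they attribute to the analysis.

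This paper studies **the worst-case performance of that policy against the optimal schedule**. We show that an absolute guarantee exists. We also show that the policy really can be much worse than randomized scheduling.

**Related Work:** For fixed-length slots, quadratic Max-Weight has a factor-4 guarantee in broadcast networks [2] and under general interference constraints [3]. With a linear Lyapunov function and tuned weights, single-AP Max-Weight is no worse than the best randomized policy [4]. Zhao, Tripathi and Kadota [5] obtain a ratio of 6 plus an instance-dependent term for multi-packet updates at one base station. Their policy is different, and it may switch sources during an update. Drift-ratio and drift-plus-penalty rules for variable frames come from Neely [6]. Kenyon and Schabanel [7] studied the related problem of broadcasting messages of unequal lengths, where bounds based only on rates can be loose.

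Our proofs build on the standard comparison of Max-Weight with a randomized policy [1]–[4]. We add two ingredients: a reweighting of the optimal schedule by frame length, and a time-varying multiplier on the drift inequality. Our **key contributions**, all for the frame-based model with reliable channels, are as follows.

- **Lower Bound:** No uniform guarantee below 6 is possible, even with equal weights in the SINR model of [1]. Changing to any other convex, strictly increasing function of age leaves a ratio of at least 3.
- **Matching Upper Bound:** Max-Weight achieves AoI at most $4J^*+\Delta_{\max}/2$. Hence 6 is the exact ratio among networks with $\Delta_{\max}\le4J^*$.
- **Absolute Guarantee:** The ratio is at most 7.5 for all weights and frame lengths. To our knowledge, no absolute constant was previously known for this policy.
- **A Better Rule:** Doubling the penalty on frame length gives a ratio of at most $16/3$, which is below the limit for the original policy.

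Section II describes the model, and Section III gives the examples. Section IV constructs the benchmark used for the upper bounds in Section V.

## II. System Model

### A. Transmission Times

There are $N$ nodes with positive weights, normalized so that $\sum_iw_i=1$. At time $t_b$ the controller selects a set $S_b$ from a finite family $\mathcal I$ that covers all nodes. Frame $b$ then lasts $\Delta_b=\Delta(S_b)>0$. We write $\Delta_{\max}=\max_S\Delta(S)$. Our upper bounds assume nothing else about $\mathcal I$ or $\Delta$. Idling may be included as a frame with an empty set.

Our examples use the SINR model of [1]. Each node associates with its nearest AP, at most one node per AP transmits, and $\Delta(S)=\max_{i\in S}\tau_i(S)$. For node $i$ at AP $k$,

$$\tau_i(S)=\Big\lceil\frac{\ell/T_s}{B\log_2(1+\mathrm{SINR}_i)}\Big\rceil,\qquad \mathrm{SINR}_i=\frac{P_0d_{ik}^{-\alpha}}{N_0B+\sum_{j\in S\setminus\{i\}}\eta_{ij}P_0d_{jk}^{-\alpha}}.$$

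The parameters are the update size $\ell$, slot length $T_s$, bandwidth $B$, power $P_0$, noise density $N_0$, path-loss exponent $\alpha$, distances $d_{jk}$ and spectral overlaps $\eta_{ij}$.

### B. Age of Information

The age $A_i(t)$ grows at unit rate. At the end of frame $b$, it resets to $\Delta_b$ for each $i\in S_b$. The cost of a policy $\pi$ and the optimal cost are

$$J^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_iw_iA_i(t)\,dt,\qquad J^*=\inf_\pi J^\pi .$$

Sampling once per slot, as in [1], subtracts exactly $1/2$ from every cost. This changes our upper bounds by an additive constant and does not affect the limits in our examples.

**Lemma 1.** *Periodic schedules that serve every node achieve cost arbitrarily close to $J^*$.*

*Proof.* See Appendix A. ∎

In a periodic schedule, a node served at rate $q$ has average age at least $1/(2q)$, by Cauchy–Schwarz. This is the basis of the bound $L_B$ in [1].

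No absolute guarantee can hold relative to $L_B$, for the reason familiar from [7]. Consider two nodes at one AP, with transmission times $1$ and $n$ and weights in the ratio $n:1$. Sharing time equally shows that $L_B<2$. However, a schedule that spends a fraction $\phi$ of its time on long frames costs at least
$$\frac{n}{n+1}\Big(\frac{\phi n}{2}+\frac1{2\phi}\Big)\ge\frac{\sqrt n}{2}.$$
We therefore compare with $J^*$ directly.

### C. The Max-Weight Policy

Given a Lyapunov function $L$ of the ages, its *drift-ratio policy* selects a set minimizing $(L(t_{b+1})-L(t_b))/\Delta_b$. Ties are broken arbitrarily. Max-Weight (MW) is the case $L=\sum_iw_iA_i^2$. Define

$$M(S,\mathbf A)=\sum_{i\in S}w_i\Big(2A_i+\frac{A_i^2}{\Delta(S)}\Big)-\Delta(S),\qquad \mu_b=\sum_iw_iA_i(t_b).$$

For any choice of $S_b$, expanding the squares gives

$$L(t_b)-L(t_{b+1})+2\Delta_b\mu_b=\Delta_b\,M(S_b,\mathbf A(t_b)).\tag{1}$$

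Thus MW maximizes $M$, as in [1, Eq. (21)]. Its decisions do not depend on the unit of time. We study exact maximization throughout, and do not use the submodularity assumption of [1].

## III. Lower Bound

Our networks have $K$ strongly interfering cells and one slow node on a separate channel. Round robin is nearly optimal, but the slow node must occasionally be served. We show that serving it once changes the behavior of MW permanently.

**Lemma 2.** *For $K\ge2$ and $c\in\{1,2\}$, there is a planar SINR network $\mathcal W(K,c)$ with equally weighted nodes $0,1,\dots,K$, one per AP, with the following properties.*

1. *If $0\in S$, then $\Delta(S)=cK$.*
2. *If $0\notin S$ and $|S|=s\ge1$, then $c(s-1)+1\le\Delta(S)\le cs$. Moreover, $\Delta(S)=1$ when $s=1$.*
3. *We have $J^*\le K/2+O(\sqrt K)$, and $J^*\ge K/2$ when $c=2$.*
4. *Some stationary randomized policy has cost at most $K+O(\sqrt K)$.*

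*Proof.* See Appendix B. ∎

**Theorem 1.** *On $\mathcal W(K,2)$, we have $J^{MW}=3K$ for every initial state and every tie-breaking rule. Consequently, $J^{MW}/J^*\to6$ as $K\to\infty$. These networks satisfy $\Delta_{\max}\le4J^*$.*

*Proof.* Let $D=cK$, and call the set of all $N=K+1$ nodes the *full set*.

We first show that MW eventually selects the full set. Suppose that node 0 is never served after the first frame. Then $L\to\infty$. The full set resets all ages to $D$, so from some frame onward it has negative drift. The selected set must then have negative drift too, which contradicts $L\to\infty$.

Hence node 0 is served in some frame after the first, at which point all ages are positive. All sets containing node 0 have the same length, and the full set has strictly the smallest drift among them. So MW selects it, and all ages become $D$.

We next show that the full set is the unique choice in this state. By the preceding comparison, only sets without node 0 need checking. With $D=2K$, the full set has $N\cdot M=2ND=D^2+2D$, and idling has negative index. If $0\notin S$ and $|S|=s\ge1$, then $\Delta(S)\ge2s-1$ gives

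$$N\cdot M(S,\mathbf A)\le g(s):=2Ds+\frac{D^2s}{2s-1}-N(2s-1).$$

The function $g$ is convex on $[1,K]$, and

$$g(1)=D^2+2D-N,\qquad g(K)=D^2+1+\frac K{2K-1}.$$

Both values are less than $D^2+2D$. Thus MW repeats the full set forever. In every frame each age rises from $D$ to $2D$, so $J^{MW}=3D/2=3K$. The remaining claims follow from Lemma 2. ∎

The factor 6 is a product of two losses. MW accepts half the throughput of round robin, which doubles the time between deliveries. Each update is also a whole period old when it arrives, which triples the average age. By Lemma 2, MW is asymptotically at least three times worse than randomized scheduling on these networks.

The second loss persists for other convex Lyapunov functions.

**Theorem 2.** *Let $f$ and $f_0$ be convex and strictly increasing. On $\mathcal W(K,1)$, the drift-ratio policy for $L=f_0(A_0)+\sum_{i=1}^Kf(A_i)$ has cost $3K/2$ from every initial state. This is at least $3-o(1)$ times $J^*$, and at least $3/2-o(1)$ times the best stationary randomized cost.*

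*Proof.* The argument in Theorem 1 shows that all ages eventually equal $K$. In this state, the full set has zero drift. Every other set containing node 0 has positive drift, as does idling.

A set of $s\ge1$ nodes without node 0 lasts $s$ slots. Among nodes $1,\dots,K$, it leaves $s$ nodes at age $s$ and $K-s$ nodes at age $K+s$. Their mean age is still $K$, so their total drift is nonnegative by Jensen's inequality. Node 0 adds a positive drift. The full set is therefore repeated forever. ∎

Theorem 2 includes linear functions with tuned weights that treat the $K$ symmetric nodes alike. The domination of randomized scheduling proved in [4] thus does not extend to drift-ratio policies with action-dependent frames.

## IV. Stationary Randomized Benchmark

The usual analysis compares MW with a policy that samples sets at the frequencies of an optimal schedule. Here that comparison loses the mean frame length of the schedule, which can be of the same order as $J^*$. We absorb this loss by sampling long frames slightly less often.

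Fix a periodic schedule that serves every node, and **choose the time unit so that its cost is $1/2$**. Let $\delta$ denote the length of its current frame, and let $\langle\cdot\rangle$ denote a time average over its period. Write $u_+=\max\{u,0\}$. For parameters $\beta\in(0,1)$ and $z_0\ge1$, define

$$y(\delta)=1-\beta\min\{\delta,1\},\qquad \Gamma(z)=\min\{z,\ (1-\beta)z+\beta z_0\},\qquad \xi=\Big\langle\frac{(\delta-1)_+^2}{\delta}\Big\rangle .$$

**Lemma 3.** *Suppose that $\beta z_0^2\le2z_0-1$. There are numbers $z_i>0$ such that, for every age vector $\mathbf A$ and every $\theta\ge0$,*

$$\langle y\rangle\max_S\big[M(S,\mathbf A)-\theta\Delta(S)\big]\ge\sum_i\frac{w_iA_i^2}{z_i}-(1+\theta)\langle\delta y\rangle.\tag{2}$$

*These numbers satisfy*

$$\sum_iw_i\Gamma(z_i)\le1-\xi,\qquad \sum_iw_i\big(\Gamma(z_i)-z_0\big)_+\le1-\langle\delta\rangle.\tag{3}$$

*Proof.* See Appendix C. ∎

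The number $z_i$ is the mean time between deliveries of node $i$ after reweighting. For nodes with $z_i\le z_0$, the reweighting costs nothing in (3). For the other nodes, $\Gamma$ has slope below one, so they need a stronger drift bound.

We will use $(\beta,z_0)=(1/4,7)$ and $(3/10,6)$. Both satisfy the hypothesis. Since $y$ is nonincreasing, Chebyshev's sum inequality also gives

$$m:=\langle\delta y\rangle/\langle y\rangle\le\langle\delta\rangle.\tag{4}$$

## V. Lyapunov Policy

**Theorem 3.** *For every network in Section II, every initial state and every tie-breaking rule,*

$$\text{(i)}\quad J^{MW}\le\tfrac{15}2J^*,\qquad\qquad\text{(ii)}\quad J^{MW}\le4J^*+\tfrac12\Delta_{\max}.$$

*Proof.* See Appendix E. ∎

Combining Theorems 1 and 3 gives our main conclusion.

**Corollary 1.** *The supremum of $J^{MW}/J^*$ over networks with $\Delta_{\max}\le4J^*$ is exactly 6. Over all networks, it lies in $[6,\,7.5]$.*

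The restriction is natural when cells are crowded. Suppose that weights are equal, each AP has at least $n$ nodes, and the shortest frame has length $\Delta_{\min}$. Then $J^*\ge n\Delta_{\min}/2$, so the restriction holds whenever $\Delta_{\max}\le2n\Delta_{\min}$. For unit frames, part (ii) recovers the factor 4 of [3] for reliable channels, up to an additive constant.

The difficulty in part (i) is that summing the drift controls ages only at the starts of frames. We must also bound the aging within frames. We use the fact that every age is at least $D$ after a frame of length $D$. Lowering the multiplier on the drift at that moment pays for the aging within that frame. We then restore the multiplier gradually.

To make this precise, call the first frame an *anchor*. Suppose that an anchor of length $D$ ends at time $e$. The next anchor is the first frame ending at or after $e+D/4$. The frames after $e$, up to and including this next anchor, form a *block*. For each frame in the block, set

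$$s_b=\min\Big\{1,\frac{4(t_{b+1}-e)}D\Big\},\qquad\lambda_b=\frac{15+17s_b}{16}.$$

Also set $\lambda_1=2$, so that every anchor has multiplier 2.

**Lemma 4.** *Fix any sequence of frames, a node $i$ and a number $x>0$. Write $A_b=A_i(t_b)$. Let $T$ be the end of an anchor, and sum over the frames up to $T$:*

$$C_i(x)=\sum_b\Big[2\Delta_bA_b+\Delta_b^2+\lambda_b\Big(A_b^2-A_{b+1}^2+2\Delta_bA_b-\frac{\Delta_bA_b^2}x\Big)\Big].$$

*Then, with $O(1)$ terms independent of $T$,*

$$C_i(x)\le\tfrac{15}2xT+O(1),\tag{5}$$

$$C_i(x)\le\tfrac{21}4xT+\tfrac98\sum_b\Delta_b^2+O(1).\tag{6}$$

*Proof.* See Appendix D. ∎

### A. Improving the Ratio with a Frame Penalty

In Theorem 1, MW charges too little for long frames. Let MW2 be the drift-plus-penalty rule that maximizes

$$\sum_{i\in S}w_i\Big(2A_i+\frac{A_i^2}{\Delta(S)}\Big)-2\Delta(S).$$

It uses the same information as MW and differs only in the last coefficient.

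**Theorem 4.** *For every network in Section II and every initial state, $J^{MW2}\le\frac{16}3J^*$.*

*Proof.* See Appendix F. ∎

## VI. Conclusion

The guarantee for drift-ratio Max-Weight can be improved to an absolute constant, and that constant cannot be below 6. The value 6 is exact among networks in which no frame exceeds four times the optimal AoI. For networks with longer frames, we have not closed the gap between 6 and 7.5. Our examples use very strong co-channel interference, so they are consistent with the good simulated performance in [1]. A larger frame penalty provably improves the worst case.

## References

[1] A. R. Rajagopalan, J. Ni, and V. Tripathi, "Optimizing information freshness for wireless local area networks with multiple APs," arXiv:2604.23796, 2026.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

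[3] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752, 2018.

[4] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020, 2019.

[5] Z. Zhao, V. Tripathi, and I. Kadota, "Scheduling policies for age minimization in wireless networks with mixed update sizes," arXiv:2503.23658, 2025.

[6] M. J. Neely, "Dynamic optimization and learning for renewal systems," *IEEE Trans. Autom. Control*, 2013.

[7] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, 2003.

## Appendix A: Proof of Lemma 1

Fix $\epsilon>0$ and a policy with cost below $J^*+\epsilon$. For every large $T$, some sample path has total cost at most $(J^*+\epsilon)T$ on $[0,T]$. An interval of length $X$ without a delivery from node $i$ costs at least $w_iX^2/2$. Hence all such intervals, and all ages on this path, are $O(\sqrt T)$.

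Delete the incomplete last frame, append one frame serving each node, and repeat the resulting sequence. The period is $T+O(1)$, and the appended frames cost $O(\sqrt T)$. Each repetition starts with ages that are $O(1)$. These ages affect the cost only until each node's first delivery, and so add $O(\sqrt T)$. The average cost is therefore at most $J^*+\epsilon+O(T^{-1/2})$. ∎

## Appendix B: Proof of Lemma 2

*Frame lengths.* Place nodes $1,\dots,K$ evenly on the unit circle. Place the AP of each node on the same ray, at distance $\epsilon$ from the origin. Each node is then nearest to its own AP. These cells share one channel, so $\eta_{ij}=1$. Choose the power so that each node has SNR 7, and the update size so that $\ell\ln2/(BT_s)=c$.

Suppose that $s$ of these nodes transmit, and let $\zeta$ be the inverse SINR of one of them. Each interferer contributes at most 1 to $\zeta$, and this contribution tends to 1 as $\epsilon\to0$. For small $\epsilon$, we therefore have $s-1<\zeta\le s-6/7$. The standard inequality

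$$\zeta<\frac1{\ln(1+1/\zeta)}<\zeta+\frac12$$

gives $c(s-1)+1\le\tau_i\le cs$. For $s=1$, we have $\tau_i=\lceil c/\ln8\rceil=1$.

Place node 0 and its AP far from the others, on an orthogonal channel. Choose their separation so that $\tau_0=cK$. This proves properties 1 and 2.

*Optimal cost.* Alternate $n=\lceil\sqrt K\rceil$ rounds of round robin on nodes $1,\dots,K$ with one frame for node 0. In each period, a node $i\ge1$ has $n-1$ delivery gaps of length $K$ and one of length $(1+c)K$. Its average age is

$$1+\frac K2\cdot\frac{n-1+(1+c)^2}{n+c}=\frac K2+O(\sqrt K).$$

Node 0 has average age $O(K^{3/2})$ and weight $1/(K+1)$. This proves the upper bound on $J^*$.

For $c=2$, the delivery rates of any periodic schedule satisfy $\sum_{i\ge1}q_i\le1$ and $q_0\le1/(2K)$. Its cost is thus at least

$$\frac1{K+1}\sum_i\frac1{2q_i}\ge\frac{K^2+2K}{2(K+1)}\ge\frac K2.$$

Lemma 1 extends this bound to $J^*$.

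*Randomized cost.* Suppose that sets are drawn independently, and that node $i$ is included with probability $\gamma_i$. By [1, Theorem 2], its continuous-time average age is

$$\frac{\mathbb E[\Delta^2]}{2\mathbb E[\Delta]}+\frac{\mathbb E[\Delta]}{\gamma_i}.$$

Select $\{0\}$ with probability $K^{-3/2}$, and otherwise select one of the other singletons uniformly. Then $\mathbb E[\Delta]=1+O(K^{-1/2})$ and $\mathbb E[\Delta^2]=O(\sqrt K)$. Averaging over nodes gives property 4. ∎

## Appendix C: Proof of Lemma 3

Let one period consist of sets $S_j$ with lengths $\delta_j$, and let $P=\sum_j\delta_j$. Define

$$\frac1{z_i}=\frac1P\sum_{j:\,i\in S_j}y(\delta_j).$$

For each $j$, the maximum in (2) is at least $\sum_{i\in S_j}w_iA_i^2/\delta_j-(1+\theta)\delta_j$. Multiplying by $\delta_jy(\delta_j)/P$ and summing proves (2).

For (3), fix a node and write $z=z_i$ and $a=\Gamma(z)$. We claim that

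$$az(1-\beta u)\ge(a-u)_+^2\qquad(0\le u\le1).\tag{7}$$

The left side is affine in $u$ and the right side is convex, so it suffices to check the endpoints. At $u=0$, use $z\ge a$. At $u=1$, we may assume that $a>1$, and there are two cases.

- If $z\le z_0$, then $a=z$ and $(1-1/a)^2\le(1-1/z_0)^2\le1-\beta$.
- If $z>z_0$, then $a\ge z_0$ and $(1-\beta)z=a-\beta z_0\ge a-2+1/a$.

Both cases give (7).

Now consider a gap of length $X$ between consecutive deliveries of this node. Suppose that the delivery opening the gap used a frame of length $\delta$. Twice the integral of the age over the gap is $X^2+2\delta X$. Put $u=\min\{\delta,1\}$ and $v=(a-u)_+$, so that $a-u\le v\le a$. By (7),

$$X^2+2\delta X-2aX+az\,y(\delta)\ge X^2-2vX+v^2\ge(X-a)_+^2.$$

The function $X\mapsto(X-a)_+^2$ is convex and vanishes at zero, so it is superadditive. It therefore dominates the sum of its values over the frames in the gap. Let $J_i$ be the average age of the node. Summing over gaps and dividing by $P$ gives

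$$2J_i\ge\Gamma(z_i)+\Big\langle\frac{(\delta-\Gamma(z_i))_+^2}\delta\Big\rangle.\tag{8}$$

Let $\bar a=\sum_iw_i\Gamma(z_i)$. Since $\sum_i2w_iJ_i=1$, Jensen's inequality gives $1\ge\bar a+\langle(\delta-\bar a)_+^2/\delta\rangle$. In particular $\bar a\le1$, and hence $1\ge\bar a+\xi$. This is the first part of (3).

Aging within frames alone gives $2J_i\ge\langle\delta\rangle$ for every $i$. Thus $\langle\delta\rangle\le1\le z_0$. Together with (8), this gives $(\Gamma(z_i)-z_0)_+\le2J_i-\langle\delta\rangle$. Taking the weighted sum proves the second part. ∎

## Appendix D: Proof of Lemma 4

Consider a block following an anchor of length $D$. Number its frames $1,\dots,n$, so that frame $n$ is the next anchor. Put $s_0=0$ and $\lambda_0=15/16$, and define

$$r_b=\frac{(s_b-s_{b-1})D}4,\qquad v_b=\frac{s_{b-1}D}4,\qquad h_b=\lambda_b-\lambda_{b-1}=\frac{17r_b}{4D}.$$

Frame $b$ starts at offset $v_b$ from the beginning of the block. We have $r_b=\Delta_b$ for $b<n$, $r_n\le\Delta_n$, and $\sum_br_b=D/4$.

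*Proof of (5).* Since $\lambda_0=2-\sum_bh_b$, summation by parts gives

$$\sum_{b=1}^n\lambda_b(A_b^2-A_{b+1}^2)=2A_1^2-2A_{n+1}^2+\sum_{b=1}^nh_b(A_b^2-A_1^2).$$

The first two terms telescope across blocks and contribute at most a constant. Charge the squared length of each anchor to the block that follows it. The first frame and the last anchor's squared length contribute $O(1)$. The squared lengths charged to the present block total

$$D^2+\sum_{b<n}\Delta_b^2\le\tfrac{17}{16}D^2=\sum_bh_bD^2.$$

The remaining contribution of the block to $C_i(x)$ is thus at most

$$\sum_{b=1}^n\Big[h_b(A_b^2-A_1^2+D^2)+\Delta_b\Big((2+2\lambda_b)A_b-\frac{\lambda_bA_b^2}x\Big)\Big].\tag{9}$$

Whichever sets are served, we have $A_1\ge D$ and $A_b\le A_1+v_b$. These facts imply

$$A_b^2-A_1^2+D^2\le(D+v_b)A_b.\tag{10}$$

Indeed, if $A_b\le D+v_b$, the left side is at most $A_b^2$, and (10) follows. Otherwise, use $A_1\ge A_b-v_b$ to bound it by

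$$2A_bv_b+(D+v_b)(D-v_b)\le2A_bv_b+A_b(D-v_b).$$

Next, $h_b(D+v_b)\le r_b(68+17s_b)/16$. Apply (10) in (9), and split $\Delta_n$ as $r_n+(\Delta_n-r_n)$. Maximizing each resulting quadratic in $A_b$ bounds (9) by

$$x\sum_{b=1}^nr_b\,p(s_b)+\frac92x(\Delta_n-r_n),\qquad p(s)=\frac{(130+51s)^2}{64(15+17s)}.$$

The function $p$ is convex, with $p(0)<18$ and $p(1)<16$. Let $\sigma=\sum_{b<n}\Delta_b$. Since $s_n=1$ and $\sigma+r_n=D/4$, the block contributes at most

$$x\Big(18\sigma+\frac{23}2r_n+\frac92\Delta_n\Big)\le x\Big(\frac{15}2\sigma+\frac92\Delta_n+3D\Big).$$

Each anchor appears at most once as $\Delta_n$ and at most once as $D$. Summing over blocks proves (5).

*Proof of (6).* Let $E_b=A_b^2-A_{b+1}^2+2\Delta_bA_b$. Since $A_{b+1}\le A_b+\Delta_b$, we have $E_b\ge-\Delta_b^2$. Hence $\lambda_bE_b\le2E_b+(2-\lambda_b)\Delta_b^2$. Summing over all frames gives

$$C_i(x)\le\sum_b\Delta_b\Big(6A_b-\frac{\lambda_bA_b^2}x\Big)+\sum_b\Delta_b^2+\sum_b(2-\lambda_b)\Delta_b^2+O(1).$$

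By maximizing over $A_b$ and then using convexity in $s_b$,

$$6A_b-\frac{\lambda_bA_b^2}x\le\frac{9x}{\lambda_b}\le\big(4.5+5.1(1-s_b)\big)x.$$

Within a block, $\sum_b\Delta_b(1-s_b)\le D/8$ and $\sum_b(2-\lambda_b)\Delta_b^2\le D^2/8$. The anchor lengths sum to at most $T$, and $4.5+5.1/8<21/4$. This proves (6). ∎

## Appendix E: Proof of Theorem 3

By Lemma 1, it suffices to compare MW with an arbitrary periodic schedule that serves every node. Normalize its cost to $1/2$, as in Section IV.

Let $T$ be the end of an anchor of MW. Such times are at most $\frac54\Delta_{\max}$ apart, so they suffice for computing $J^{MW}$. A bar denotes a time average of MW over $[0,T]$. In particular, $\bar\mu=\frac1T\sum_b\Delta_b\mu_b$ and $\bar\Delta=\frac1T\sum_b\Delta_b^2$. Twice the average cost is

$$V=2\bar\mu+\bar\Delta.$$

*Part (i).* Apply Lemma 3 with $(\beta,z_0)=(3/10,6)$ and $\theta=0$. Put $x_i=\langle y\rangle z_i$. By (1) and (2), every frame of MW satisfies

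$$L(t_b)-L(t_{b+1})+2\Delta_b\mu_b-\Delta_b\sum_i\frac{w_iA_i^2(t_b)}{x_i}\ge-m\Delta_b.$$

Multiplying by $\lambda_b\in[0,2]$ and summing gives

$$V\le\frac1T\sum_iw_iC_i(x_i)+2m.$$

If $z_i\le6$, then $x_i=\langle y\rangle\Gamma(z_i)$, and we use (5). If $z_i>6$, we use (6), together with $\bar\Delta\le V$ and

$$\tfrac{21}4x_i=\tfrac{15}2\langle y\rangle\Gamma(z_i)-13.5\langle y\rangle\le\tfrac{15}2\langle y\rangle\Gamma(z_i)-9.45.$$

The last step uses $\langle y\rangle\ge0.7$. By (3), the nodes with $z_i>6$ have total weight at most $1/6$. Therefore

$$V\le\tfrac{15}2\langle y\rangle(1-\xi)+2m+\tfrac16\big(\tfrac98V-9.45\big)_++o(1).$$

By (4) and $\langle y\rangle\ge0.7$, the first two terms sum to at most

$$\frac{15}2+\Big\langle2\delta-\frac94\min\{\delta,1\}-\frac{21}4\cdot\frac{(\delta-1)_+^2}\delta\Big\rangle.$$

The averaged expression is nonpositive. This is immediate for $\delta\le1$. For $\delta>1$, it follows from $13\delta^2-33\delta+21>0$, whose discriminant is $-3$. Hence

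$$V\le7.5+\tfrac3{16}(V-8.4)_++o(1),$$

which forces $V\le7.5+o(1)$. This proves (i).

*Part (ii).* If $\Delta_{\max}>7J^*$, the claim follows from (i). We may thus assume that $\Delta_{\max}\le7/2$ in normalized units. Apply Lemma 3 with $(\beta,z_0)=(1/4,7)$ and $\theta=0$.

Let $\hat A_i(t)$ be the age of node $i$ at the start of the frame containing $t$. We claim that

$$\frac1{z_i}\overline{(\hat A_i-2z_i)^2}\ge(z_i-7)_+-o(1).\tag{11}$$

Only $z_i>7$ needs proof. If the node is never served, the left side tends to infinity. Otherwise, discard the fixed interval before its first delivery, and let $U(t)$ be the time since its latest delivery.

The difference $\hat A_i(t)-U(t)$ is the length of the last frame that served the node, minus the elapsed part of the current frame. Thus $|\hat A_i-U|\le7/2$. On each gap between deliveries, including the last incomplete gap, $U$ rises linearly from zero. For a gap of length $X$,

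$$\frac1X\int_0^X(u-2z_i)^2\,du=z_i^2+\frac{(X-3z_i)^2}3\ge z_i^2.$$

By the triangle inequality in $L^2$, the root mean square of $\hat A_i-2z_i$ is at least $z_i-7/2$. Squaring gives (11).

Since $4z-(z-7)_+=4\Gamma(z)$, inequality (11) can be written as

$$4\,\overline{\hat A_i}\le\overline{\hat A_i^2}/z_i+4\Gamma(z_i)+o(1).$$

By (1), the time average of the selected index $M$ is at most $2\bar\mu+o(1)$. Taking the weighted sum over nodes and using (2) and (3) gives

$$4\bar\mu\le2\langle y\rangle\bar\mu+\langle\delta y\rangle+4(1-\xi)+o(1).$$

Equivalently,

$$(4-2\langle y\rangle)(\bar\mu-2)\le\Big\langle\delta y-\min\{\delta,1\}-\frac{4(\delta-1)_+^2}\delta\Big\rangle+o(1).$$

The averaged expression is nonpositive for $\delta\le1$, since $y\le1$. For $\delta>1$, it is nonpositive because $13\delta^2-28\delta+16>0$. Hence $\bar\mu\le2+o(1)$, and 2 is four times the cost of the periodic schedule. Adding $\bar\Delta/2\le\Delta_{\max}/2$ proves (ii). ∎

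## Appendix F: Proof of Theorem 4

Use the notation of Appendix E for the trajectory of MW2. Apply Lemma 3 with $(\beta,z_0)=(1/4,7)$ and $\theta=1$, and put $x_i=\langle y\rangle z_i$. By (1), (2) and $A^2/x\ge4A-4x$,

$$2\bar\mu-\bar\Delta+o(1)\ge4\bar\mu-4\sum_iw_ix_i-2m.$$

Thus $V\le4\langle y\rangle\sum_iw_iz_i+2m+o(1)$.

Write $u=\langle\min\{\delta,1\}\rangle$, so that $4\langle y\rangle=4-u\ge3$. We have $z=\Gamma(z)+\frac13(\Gamma(z)-7)_+$. Using (3), (4) and $\langle\delta\rangle\le1$,

$$\begin{aligned}V&\le(4-u)\Big(1-\xi+\frac{1-\langle\delta\rangle}3\Big)+2\langle\delta\rangle+o(1)\\&\le\frac{16}3+\Big\langle\frac23\delta-\min\{\delta,1\}-\frac{3(\delta-1)_+^2}\delta\Big\rangle+o(1).\end{aligned}$$

The averaged expression is nonpositive for $\delta\le1$. For $\delta>1$, it is nonpositive because $7\delta^2-15\delta+9>0$. Hence $V\le16/3+o(1)$, and Lemma 1 completes the proof. ∎
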